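# THE LOOK-AHEAD NEEDED TO COUPLE MARKOV CHAINS UNDER AN $m$-STEP DOEBLIN CONDITION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under a drift condition on a Markov kernel $P$ and a local Doeblin condition on $P^m$, two copies of the chain can be made to meet by a coupling in which each copy looks $m-1$ steps into the future of the other. This paper shows that the look-ahead cannot be reduced in general. For every $m\ge2$ we construct a reversible kernel with non-negative spectrum, on a compact infinite product space, which is as close as we wish to equilibrium after $m$ steps from any point. Yet no coupling with look-ahead $m-2$ brings two independently started stationary copies together, even asymptotically. None of $P,\dots,P^{m-1}$ is a Wasserstein contraction for any separable metric generating the $\sigma$-field. For couplings without look-ahead, the same failure is proved for two explicit, uniformly ergodic, non-reversible chains on the three-dimensional torus.

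*Mathematics Subject Classification:* 60J05, 60J22, 60G10.

*Keywords:* Doeblin condition, co-adapted coupling, Wasserstein contraction, iterated random functions.

## 1. INTRODUCTION

Let $P$ be a Markov kernel on a Polish space $\mathcal X$ with Borel $\sigma$-field $\mathcal B(\mathcal X)$, and write $\|\mu\|_{\rm TV}:=\sup_{|f|\le1}|\mu(f)|$. A *coupling* is a pair $(X,X')$ of processes on one probability space, each of which is a Markov chain with kernel $P$ in its own filtration. It is *Markovian* if the pair is a Markov chain whose transition from $(x,x')$ has marginals $P(x,\cdot)$ and $P(x',\cdot)$.

Explicit bounds on $\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}$ usually come from a coupling in which the copies meet. Fort (2002) builds one under the following assumptions.

**A1** There are measurable sets $C\subseteq D$, an integer $m\ge1$, a constant $\epsilon>0$ and a Markov kernel $\nu$ such that
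$$P^m(x,\cdot)\wedge P^m(x',\cdot)\ge\epsilon\,\nu(x,x';\cdot)\qquad\text{on }\Delta:=(C\times D)\cup(D\times C).$$

**A2** There are a measurable $V\ge1$ and positive constants $\lambda,b$ such that $\sup_DP^mV<\infty$ and
$$PV\le\lambda V+b\mathbb 1_C,\qquad \lambda+b\,\{\inf_CV+\inf_{D^c}V\}^{-1}<1 .$$

For $m=1$ the coupling proceeds one step at a time. For $m>1$, following Kalashnikov (1994), the two states at the end of a block of length $m$ are drawn first and the intermediate states are filled in afterwards. Each copy then carries information on the future of the other.

Several other standard tools make no use of the future. Among them are one-step contraction in a weighted total variation or Wasserstein distance (Hairer and Mattingly (2011); Hairer et al. (2011); Ollivier (2009); Qin and Hobert (2022)) and iterated random functions (Diaconis and Freedman (1999)). We ask whether the anticipation is only a convenience, or whether A1-2 cover chains that these tools cannot reach.

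Write $X_{0:n}:=(X_0,\dots,X_n)$. We say that a coupling has **look-ahead $\ell$** if, for all $n\ge0$,
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)=P(X_n,\cdot),\qquad \mathcal G_n:=\sigma\big(X_{0:n},\,X'_{0:(n-\ell)^+}\big).\tag{1}$$
Thus $X'_k$ may be chosen with knowledge of $X$ up to time $k+\ell$, but no further. Look-ahead $\ell$ implies look-ahead $\ell+1$. Markovian couplings, and more generally co-adapted ones, have look-ahead $0$. We do not impose (1) with the roles of $X$ and $X'$ exchanged, which makes the negative results stronger.

Exact meeting can fail for a simple reason: if distinct states have mutually singular transition laws, a Markovian coupling never makes distinct copies equal. We therefore ask for much less. A coupling **merges** if
$$f(X_n)-f(X'_n)\to0\quad\text{in probability, for every bounded measurable }f.\tag{2}$$
Suppose that both marginal laws converge in total variation to $\pi$, and let $d$ be any separable metric with Borel $\sigma$-field $\mathcal B(\mathcal X)$. Then (2) is equivalent to $d(X_n,X'_n)\to0$ in probability. One direction uses the density of bounded Lipschitz functions in $L^1(\pi)$. The other uses the indicators of a countable partition into sets of small diameter.

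Markovian couplings are known to be inefficient in some cases. See Burdzy and Kendall (2000), Kumar and Ramesh (2001), Bou-Rabee et al. (2026), and Banerjee and Kendall (2016), who also use couplings with finite look-ahead. These works concern the speed of meeting. Failure to merge belongs to the theory of non-standard filtrations (Vershik (1995); Émery and Schachermayer (2001)).

The closest earlier result is an example of Tsirelson, published and developed by Ceillier and Leuridan (2014). It is a time-inhomogeneous chain whose states at even times are independent and whose filtration is not standard. We borrow from it the idea of growing alphabets on which the probabilities of a first agreement are summable. Our construction adds a transient tree of alphabets, which gives a homogeneous reversible kernel. It also uses sparse random transitions, which defeat every look-ahead shorter than the one A1 provides.

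The results are stated in Section 2 and two explicit examples are given in Section 3. Sections 4 and 5 contain the proofs.

## 2. STATEMENTS OF THE RESULTS

**2.1. Couplings with bounded look-ahead.** The coupling of Fort (2002) cuts time into blocks. Outside $\Delta$, the copies make one independent step. In $\Delta$, a block of length $m$ begins. With probability $\epsilon$ both copies receive the same endpoint, drawn from $\nu$. Otherwise the endpoints are drawn from the residual laws. The interior of the block is filled in by bridges of $P$. After a successful trial, the copies move together.

**Proposition 1.** *Assume A1. This coupling has look-ahead $m-1$, and so does the coupling obtained by exchanging $X$ and $X'$.*

Under A1-2, and from points where $V$ is finite, its meeting time has an explicit geometric tail (Fort, 2002, Proposition 2, Theorem 11 and Section 5.4). Our main result is that one step less may not even allow merging.

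**Theorem 2.** *Let $m\ge2$ and $0<\eta<1$. There is a Feller kernel $P$ on a compact metric space $\mathcal X$, reversible with respect to a probability $\pi$ and with non-negative spectrum, that has the following properties.*

(i) *$\|P^m(x,\cdot)-\pi\|_{\rm TV}\le\eta$ for every $x$.*

(ii) *There are a continuous function $h$ on $\mathcal X$ with finitely many values, and a measurable $A:\mathcal X^2\to[0,\infty]$ with $\pi\otimes\pi(A)\le\eta$, such that every coupling with look-ahead $m-2$ satisfies*
$$\mathbb P\big(h(X_n)=h(X'_n)\big)\le\eta+(8/9)^n\,\mathbb E[A(X_0,X'_0)],\qquad n\ge0.\tag{3}$$

*The kernel $P$ is the marginal kernel of a two-block Gibbs sampler.*

By (i), A1-2 hold with $C=D=\mathcal X$, $V\equiv1$ and $\epsilon=1-\eta$. Look-ahead $m-1$ therefore gives
$$\mathbb P(X_n\ne X'_n)\le\eta^{\lfloor n/m\rfloor}.$$
With look-ahead $m-2$ and initial law $\pi\otimes\pi$, even the single observable $h$ agrees with probability at most $2\eta$, at every time. Since $A$ is finite almost everywhere, merging is also impossible from $\pi\otimes\pi$-almost every pair of points. Hence $m-1$ is exactly the look-ahead required in the worst case under A1-2. Reversibility and positivity do not lower it.

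**Remark 3. Densities and finite state spaces.** Some singularity is necessary in Theorem 2. Suppose that $P(x,\cdot)\ll\pi$ and $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for all $x$. For some $\epsilon_0>0$, the pairs whose one-step laws overlap by $\epsilon_0$ then have positive $\pi\otimes\pi$-measure. Independent copies reach these pairs almost surely, so a Markovian coupling can meet.

However, the time needed cannot be bounded in terms of the constants of A1-2. For every horizon $T$, there is a kernel on a *finite* space with all the properties in Theorem 2, except that (3) is asserted only for $n\le T$. This is shown in Section 4.4.

**2.2. Contraction and random maps.** For a measurable cost $\omega\ge0$ on $\mathcal X^2$, let $W_\omega(\mu,\mu')$ be the infimum of $\gamma(\omega)$ over probabilities $\gamma$ with marginals $\mu$ and $\mu'$. Consider the inequality
$$W_\omega\big(P^j(x,\cdot),P^j(x',\cdot)\big)\le\kappa\,\omega(x,x')\qquad\text{for all }x,x'.\tag{4}$$

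**Corollary 4.** *Let $P$ be the kernel constructed for Theorem 2, let $1\le j\le m-1$, and let $d$ be any separable metric with Borel $\sigma$-field $\mathcal B(\mathcal X)$. Then (4) fails*

(i) *for every $\kappa<1$ and every finite measurable cost $\omega\ge d$;*

(ii) *for $\kappa=1$ and $\omega=d$.*

Part (i) covers the discrete metric and its weighted versions. It also covers costs such as $\{d(x,x')(1+V(x)+V(x'))\}^{1/2}$ with $V$ finite, because $d^{1/2}$ is again a metric. Part (ii) says that no such metric $d$ gives $P$ non-negative Ollivier curvature. In contrast, $P^m$ contracts the discrete metric by the factor $\eta$. For a contraction argument with these costs, passing to an iterate of order at least $m$ is therefore unavoidable.

**Corollary 5.** *Let $P$ have a unique invariant probability $\pi$, and suppose that no coupling with look-ahead $0$ and initial law $\pi\otimes\pi$ merges. This holds for the kernel of Theorem 2. Let $(\xi_n)_{n\in\mathbb Z}$ be i.i.d., and let $F$ be measurable with $F(x,\xi_0)\sim P(x,\cdot)$ for all $x$. Then the recursion $X_{n+1}=F(X_n,\xi_{n+1})$ has no solution of the form $X_n=G(\xi_n,\xi_{n-1},\dots)$ with $G$ measurable.*

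For stationary chains with trivial tail field, such representations were constructed by Rosenblatt (1960) on countable spaces, and by Hanson (1963) under a one-step minorization. Section 3.2 shows that a two-step minorization is not enough, even with constant $1$. Doukhan and Truquet (2026) observed that the natural noise of a uniformly ergodic autoregression may fail to reflect its ergodicity. In Corollary 5, the failure holds for every choice of noise and update map.

## 3. EXAMPLES

Both examples live on $\mathbb T^3$, where $\mathbb T:=\mathbb R/\mathbb Z$, and concern look-ahead $0$. Their invariant law is Lebesgue measure, denoted by $\mu$. In these examples and their proofs, $\pi$ is the usual number.

**3.1. An autoregression on the torus.** Let $K\ge1$ be an integer and
$$X_{n+1}=KX_n+\xi_{n+1}\pmod{\mathbb Z^3},$$
where the $\xi_n$ are independent and uniform on the sphere of radius $1/4$ centred at the origin.

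**Proposition 6.** *For every $K\ge1$, there are $m$ and $\epsilon>0$ such that $P^m(x,\cdot)\ge\epsilon\mu$ for all $x$. Moreover,*

(i) *if $K\le2$, there is a Markovian coupling under which the distance between the copies tends to $0$ almost surely, from every pair of points;*

(ii) *if $K\ge3$, no coupling with look-ahead $0$ and initial law $\mu\otimes\mu$ merges.*

A small discrepancy is multiplied by $K$ at each step, and a coupling can remove only its component tangent to the sphere. The fraction left is approximately uniform on $[0,1]$, so its mean logarithm is $-1$. The outcome thus depends on the sign of $\ln K-1$. The mechanism is that of the uncertainty threshold principle in control theory (Athans et al. (1977)).

**3.2. A one-dependent chain.** Let $K\ge1$ be an integer. From $x=(w,t,u)$, draw $W,U$ independently and uniformly in $\mathbb T$ and move to
$$\big(W,\;u+H(W;w,t),\;U\big),\qquad H(W;w,t):=\sum_{k=1}^4\cos2\pi(kW+\varphi_k),$$
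where $(\varphi_1,\dots,\varphi_4):=(w,t,Kw,Kt)$. The coordinate $u$ acts as a one-time mask, as in the authentication codes of Wegman and Carter (1981).

Let $\|\cdot\|$ be the distance to $\mathbb Z$. For a coupling, set $\delta_n:=\|w_n-w'_n\|+\|t_n-t'_n\|$.

**Proposition 7.** *$P^2(x,\cdot)=\mu$ for every $x$. If $K$ is large enough, there is $B<\infty$ such that every coupling with look-ahead $0$ satisfies*
$$\mathbb E[\delta_n^{-1/16}]\le2^{-n}\,\mathbb E[\delta_0^{-1/16}]+B,\qquad n\ge0.$$
*In particular, no such coupling merges from $\mu\otimes\mu$, or from two points with $(w,t)\neq(w',t')$.*

This chain has an analytic update rule and is exactly in equilibrium after two steps. For large $K$, Corollary 5 nevertheless applies to it.

## 4. PROOFS: THE MAIN THEOREM

**4.1. Filling in by bridges.**

*Proof of Proposition 1.* Let $t$ be the start of the block that contains the step from $n$ to $n+1$. Then $(n-m+1)^+\le t\le n$. The length of a block is decided at its start, so the value of $t$ is known at time $t$. Given the whole history of the construction up to that time, the path of $X$ in the block is a path of $P$ started from $X_t$. This history contains $X'_{0:(n-m+1)^+}$, which gives (1). The argument is symmetric in $X$ and $X'$. $\square$

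**Lemma 8.** *Let $(X,X')$ be a coupling for $P^j$ with look-ahead $\ell$. There is a coupling $(Y,Y')$ for $P$, with look-ahead $j(\ell+1)-1$, such that $(Y_{jn},Y'_{jn})=(X_n,X'_n)$ for all $n$.*

*Proof.* Fill in each missing stretch by a bridge of $P$, using independent auxiliary randomness. Then $Y$ and $Y'$ are $P$-chains. The $\sigma$-field
$$\mathcal H_n:=\sigma(Y_{0:jn},Y'_{0:j(n-\ell)^+})$$
is contained in the one generated by $\mathcal G_n$ and the auxiliary variables of the stretches it involves. Hence, given $\mathcal H_n$, the stretch $Y_{jn:j(n+1)}$ is a path of $P$ started from $Y_{jn}$. It remains to note that $(t-j(\ell+1)+1)^+\le j(n-\ell)^+$ when $jn\le t<j(n+1)$. $\square$

**4.2. Construction of a random graph.** Fix an integer $M\ge2$. In Sections 4.2 to 4.4, $c$ denotes constants that depend only on $M$.

Consider the 3-regular tree with root $o$, and let $|v|$ be the distance from $v$ to $o$. Colour its edges $1,2,3$ so that each colour occurs once at each vertex. Write $s(v)$ for the neighbour of $v$ across the edge of colour $s$. For a large integer $N$, set
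$$R:=3^{8M},\qquad N_v:=NR^{|v|},\qquad k_v:=N_v^{1/(M-1/2)}.$$
There are $3\cdot2^{j-1}$ vertices with $|v|=j\ge1$, so
$$\zeta:=\sum_vk_v^{-1/8}\le4N^{-1/(8M)}.\tag{5}$$
If $u$ and $v$ are within distance $M+1$, the ratios $N_u/N_v$ and $k_u/k_v$ lie between $1/c$ and $c$.

Take disjoint sets $S_v$ with $N_v$ elements, and let $\pi_v$ be uniform on $S_v$. For each $v\ne o$, with parent $v^-$, choose maps
$$f_{v,i}:S_v\to S_{v^-},\qquad1\le i\le\lceil k_v\rceil,$$
all independent, and each uniform among the $R$-to-one maps. Let $\mathsf G$ be the multigraph on $\bigcup_vS_v$ with an edge labelled $i$ between $y$ and $f_{v,i}(y)$, for all $v$, $i$ and $y\in S_v$.

For adjacent $u,v$ and $a\in S_u$, let $Q_{uv}(a,\cdot)$ be the law of the endpoint of a uniformly chosen edge from $a$ into $S_v$. The graph between $S_u$ and $S_v$ is biregular, so
$$\pi_u(a)Q_{uv}(a,z)=\pi_v(z)Q_{vu}(z,a).\tag{6}$$

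For vertices $a,b$ of $\mathsf G$, let $Z_v(a,b)$ be the set of $z\in S_v$ that can be reached from $b$ by a self-avoiding path of length between $1$ and $M-1$ whose last vertex before $z$ is not $a$.

**Lemma 9.** *If $N$ is large enough, the maps can be chosen so that, for all adjacent $u,v$,*

(a) *$\|Q_{uv}g\|_{L^2(\pi_u)}\le c\,k_v^{-1/2+1/(8M)}\|g\|_{L^2(\pi_v)}$ whenever $\pi_v(g)=0$;*

(b) *$Q_{uv}(a,z)\le c\,k_v^{-1/4}$ for all $a\in S_u$ and $z\in S_v$;*

(c) *$Q_{uv}(a,Z_v(a,b))\le c\,k_v^{-1/4}$ for all $a\in S_u$ and all vertices $b$ of $\mathsf G$.*

*Proof.* (a) We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If $T_1,\dots,T_k$ are independent centred $d_1\times d_2$ random matrices of operator norm at most $1$, then
$$\mathbb P\Big(\Big\|k^{-1}\sum_iT_i\Big\|\ge\sigma\Big)\le(d_1+d_2)\exp(-3k\sigma^2/8),\qquad0<\sigma\le1.$$
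The operators $T_ig:=g\circ f_{v,i}-\pi_{v^-}(g)$, from $L^2(\pi_{v^-})$ to $L^2(\pi_v)$, satisfy these assumptions. With $\sigma:=k_v^{-1/2+1/(8M)}$, the bound for $Q_{vv^-}$ fails with probability at most
$$2N_v\exp(-3k_v^{1/(4M)}/8)\le c/k_v.$$
By (6), $Q_{v^-v}$ is the adjoint of $Q_{vv^-}$ and obeys the same bound.

(b) Apply (a) to $g=\mathbb 1_{\{z\}}-1/N_v$. This gives
$$Q_{uv}(a,z)\le N_v^{-1}+c\,k_v^{-1/2+1/(8M)}(N_u/N_v)^{1/2}\le c\,k_v^{-1/4}.$$

(c) For $b\ne a$, let $L(b,a)$ be the number of labelled self-avoiding paths from $b$ to $a$ of length at most $M$. Let $L(a,a)$ be the number of labelled simple cycles from $a$ to $a$ of length between $3$ and $M$.

Consider an edge between $a$ and some $z\in Z_v(a,b)$, and append it to a path from $b$ to $z$ as in the definition of $Z_v(a,b)$. If that path avoids $a$, we obtain a path counted in $L(b,a)$. Otherwise it visits $a$ at least two steps before $z$, and the part starting at $a$ closes into a cycle counted in $L(a,a)$. So at most $L(b,a)+L(a,a)$ edges join $a$ to $Z_v(a,b)$. Since at least $k_v/c$ edges join $a$ to $S_v$, it suffices to ensure that
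$$L(b,a)\le k_u^{3/4}\qquad\text{for all }u,\text{ all }a\in S_u\text{ and all }b.\tag{7}$$

We bound the moment of order $q:=8M$ of $L(b,a)$. All the paths concerned stay in sets $S_w$ with $w$ within distance $M$ of $u$. Given $l$ values of a map $f_{w,i}$, a prescribed value at another point has probability at most $R/(N_w-l)$. Hence, for $N\ge2qM$, any $t\le qM$ distinct prescribed labelled edges in this region are all present with probability at most $(c/N_u)^t$. It follows that $\mathbb E[L(b,a)^q]$ is at most the sum, over $q$-tuples of candidate paths, of $c/N_u$ raised to the number of distinct edges used.

Sum over one path at a time, keeping the earlier ones fixed. Cut the current path at every vertex that it shares with an earlier path. The positions of the cuts and the corresponding vertices can be chosen in at most $c$ ways. Each piece is then of one of two kinds.

- It is a single edge of an earlier path. There are at most $c$ choices, each of weight $1$.
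- It consists of $i\ge1$ new edges. Summing over interior vertices and labels gives a total weight of at most
$$c\,N_u^{i-1}k_u^iN_u^{-i}=c\,k_u^{\,i-M+1/2}.$$

The last quantity is at most $c$ unless $i=M$, in which case the piece is the whole path. Each of the $q$ paths therefore contributes at most $ck_u^{1/2}$. By Markov's inequality,
$$\mathbb P\big(L(b,a)>k_u^{3/4}\big)\le c\,k_u^{-q/4}=c\,k_u^{-2M}.$$
For each $u$ there are at most $cN_u^2=ck_u^{2M-1}$ relevant pairs $(a,b)$. So (7) fails at $u$ with probability at most $c/k_u$.

The total probability of failure in (a) and (7) is at most $c\sum_v1/k_v\le c\zeta$. By (5), this is less than $1$ for large $N$. $\square$

**4.3. A reversible kernel and the main estimate.** Fix maps as in Lemma 9. Let $\mathcal X:=\prod_vS_v$ with the product topology, $\pi:=\bigotimes_v\pi_v$, and
$$P_0:=\frac13\sum_{s=1}^3P_s,\qquad P_s(x,\cdot):=\bigotimes_vQ_{s(v)\,v}\big(x(s(v)),\cdot\big).$$
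One step of $P_0$ picks a colour. Every coordinate then crosses the tree edge of that colour by following a random edge of $\mathsf G$.

Each $P_s$ is $\pi$-reversible, by (6) and because $v\mapsto s(v)$ is an involution. The kernel $P_0$ preserves the class of functions of finitely many coordinates, so it is Feller. Set
$$h(x):=x(o),\qquad A(x,x'):=\#\{v:x(v)=x'(v)\},\qquad\rho:=2\sqrt2/3 .$$
Then $\pi\otimes\pi(A)=\sum_v1/N_v\le\zeta$.

**Theorem 10.** (i) *$\|P_0^M(x,\cdot)-\pi\|_{\rm TV}\le c\zeta$ for all $x$.*

(ii) *Every coupling for $P_0$ with look-ahead $M-2$ satisfies*
$$\mathbb P\big(X_n(o)=X'_n(o)\big)\le c\zeta+\rho^n\,\mathbb E[A(X_0,X'_0)],\qquad n\ge0 .$$

*Proof.* (i) Given the first $M$ colours, the coordinates at time $M$ are independent. The coordinate at $v$ is obtained by applying $M$ kernels $Q$ to a point mass in some $S_u$, with $u$ within distance $M$ of $v$. By Lemma 9(a), its density differs from $1$ in $L^2(\pi_v)$ by at most
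$$c\,N_u^{1/2}k_v^{-M/2+1/8}\le c\,k_v^{-1/8}.$$
The total variation distance between product measures is at most the sum of the distances between their factors. Summing over $v$ and averaging over the colours gives (i).

(ii) Enlarge the probability space with colours $s_t$ and $s'_t$ for the steps from $t-1$ to $t$ of $X$ and $X'$. Draw each colour from its conditional law given the two endpoints of its step, using independent randomness. Each chain, together with its colours, then has the law described above. By (1), given $\mathcal G_{t-1}$, the colour $s_t$ is uniform and $X_t\sim P_{s_t}(X_{t-1},\cdot)$. Also by (1), $X$ is a $P_0$-chain given $(X_0,X'_0)$, so the sequence $(s_t)$ is independent of this pair.

Fix $t\ge1$ and a vertex $v$, and let $t_0:=(t-M+1)^+$. Follow the coordinate $X'_t(v)$ back to time $t_0$ along the colours $s'_t,s'_{t-1},\dots$. This gives a path in $\mathsf G$ of length $t-t_0\in\{1,\dots,M-1\}$. It starts at $X'_{t_0}(w)$ for some $w$ within distance $M-1$ of $v$. Let $B_{t,v}$ be the union of two events:

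- this path is not self-avoiding;
- $X_t(v)\in Z_v\big(X_{t-1}(s_t(v)),\,X'_{t_0}(w)\big)$ for some $w$ within distance $M-1$ of $v$.

Given the colours of $X'$, the path is a Markov chain with transitions $Q$. So Lemma 9(b) bounds the probability of the first event by $ck_v^{-1/4}$.

Because the look-ahead is $M-2$, both $X_{t-1}$ and $X'_{t_0}$ are $\mathcal G_{t-1}$-measurable. So Lemma 9(c) and a union bound over $w$ give the same bound for the second event. Therefore
$$\mathbb P(B_{t,v})\le c\,k_v^{-1/4}.\tag{8}$$

Suppose that $X_t(v)=X'_t(v)$ and that $B_{t,v}$ does not occur. Put $u:=s_t(v)$ and $a:=X_{t-1}(u)$. The path above is self-avoiding and ends at $X_t(v)$. By the definition of $Z_v$, its last vertex before $X_t(v)$ must be $a$. That vertex is $X'_{t-1}(s'_t(v))$. Since the sets $S_w$ are disjoint, $s'_t(v)=u$ and
$$X_{t-1}(u)=X'_{t-1}(u).\tag{9}$$

Now set $v_0:=o$ and $v_{j+1}:=s_{n-j}(v_j)$ for $0\le j<n$. This is a simple random walk on the tree. Its transition operator has norm $\rho$ on $\ell^2$ (Kesten (1959)), so $\mathbb P(v_j=v)\le\rho^j$ for every $v$.

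Iterating (9) shows that, if $X_n(o)=X'_n(o)$, then either $X_0(v_n)=X'_0(v_n)$, or $B_{n-j,v_j}$ occurs for some $j<n$. The first alternative has probability at most $\rho^n\mathbb E[A(X_0,X'_0)]$. By the Cauchy-Schwarz inequality and (8), the second has probability at most
$$\sum_{j<n}\sum_v\mathbb P\big(B_{n-j,v}\cap\{v_j=v\}\big)\le\sum_{j\ge0}\rho^{j/2}\sum_vc\,k_v^{-1/8}\le c\zeta.\qquad\square$$

**4.4. Proofs of Theorem 2 and Remark 3.** Take $M:=2m$ and $P:=P_0^2$. Choose $N$ so large that $\zeta$ and the terms $c\zeta$ in Theorem 10 are at most $\eta$. The kernel $P$ is Feller and reversible, with non-negative spectrum. It is the $x$-marginal of the Gibbs sampler for $\pi(dx)P_0(x,dy)$.

Theorem 10(i) gives (i). By Lemma 8, a coupling for $P$ with look-ahead $m-2$ extends to a coupling for $P_0$ with look-ahead $2m-3\le M-2$. Theorem 10(ii) at time $2n$ then gives (3), because $\rho^2=8/9$.

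For the finite version, keep only the coordinates with $|v|\le2T+M$. When $s(v)$ lies outside this ball, draw the new coordinate at $v$ from $\pi_v$. Reversibility is preserved. So is Theorem 10(i), since a redrawn coordinate is exactly uniform. For $n\le2T$, the proof of Theorem 10(ii) involves only transitions inside the ball, and applies unchanged. $\square$

## 5. PROOFS: COROLLARIES AND EXAMPLES

**5.1. Proof of Corollary 4.** Let $\Psi_0(x,x'):=\mathbb 1_{h(x)=h(x')}$. Define $\Psi_{n+1}(x,x')$ as the supremum of $\gamma(\Psi_n)$ over all $\gamma$ with marginals $P^j(x,\cdot)$ and $P^j(x',\cdot)$.

By induction, $\Psi_n$ depends on finitely many coordinates. The supremum is therefore attained by a measurable choice of $\gamma$: couple the relevant coordinates optimally, then complete the two states conditionally independently. Using these choices in turn realizes $\Psi_n(x,x')$ as $\mathbb P(h(X_n)=h(X'_n))$ for a coupling for $P^j$ with look-ahead $0$. Lemma 8 extends it to a coupling for $P$ with look-ahead $j-1\le m-2$. Hence
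$$\Psi_n\le\eta+(8/9)^{jn}A.\tag{10}$$

Identify the values of $h$ with distinct integers. Choose a bounded function $g$, Lipschitz for $d$ with some constant $L>0$, such that $\phi:=|h-g|$ satisfies $2\pi(\phi)<1-\eta$. Then $1-\Psi_0(x,x')\le L\,d(x,x')+\phi(x)+\phi(x')$. If (4) holds with $\omega\ge d$, induction gives
$$1-\Psi_n(x,x')\le L\kappa^n\omega(x,x')+P^{jn}\phi(x)+P^{jn}\phi(x').$$
The chain is uniformly ergodic, so $P^{jn}\phi\to\pi(\phi)$. Together with (10), this yields
$$L\,\omega(x,x')\lim_n\kappa^n\ge1-\eta-2\pi(\phi)>0\qquad\pi\otimes\pi\text{-a.e.}$$
This is impossible if $\kappa<1$. If $\kappa=1$ and $\omega=d$, it says that $d$ is bounded away from $0$ almost everywhere. But separability provides arbitrarily small balls of positive $\pi$-measure, a contradiction. $\square$

**5.2. Proof of Corollary 5.** A solution of the stated form is a stationary $P$-chain, so its marginal law is $\pi$. Define $X'$ by the same formula, with $(\xi_k)_{k\le0}$ replaced by an independent copy. Then $(X_n,X'_n)_{n\ge0}$ is a Markovian coupling with initial law $\pi\otimes\pi$.

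For bounded measurable $f$, the variables $f(X_n)$ and $f(X'_n)$ have the same conditional expectation given $\xi_{1:n}$. By stationarity and martingale convergence,
$$\mathbb E|f(X_n)-f(X'_n)|\le2\,\mathbb E\big|f(X_0)-\mathbb E[f(X_0)\mid\xi_{1-n:0}]\big|\to0 .$$
So the coupling merges, contrary to the assumption. $\square$

**5.3. Proof of Proposition 6.** We use twice that a coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$.

First, $K\xi_1+\xi_2$ is rotation invariant and its squared norm is uniform on an interval. It therefore has a density bounded below on a ball. The noise accumulated in $2j$ steps is a sum of $j$ independent dilates of this vector. For large $j$, its density is bounded below on a ball that covers the torus. This gives the minorization.

Second, let $J(v)$ be the distance from $v+\xi$ to the sphere of radius $1/4$, where $\xi$ is uniform on that sphere. We have $|v+\xi|^2-1/16=|v|^2+|v|U/2$ with $U$ uniform on $[-1,1]$. Hence
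$$J(v)=\frac{|v|\,\big|U+2|v|\big|}{\Theta},\qquad\Theta:=2|v+\xi|+\tfrac12,\qquad|\Theta-1|\le2|v|.$$
For $0<s<1$ and real $r$, we have $\mathbb E|U+r|^{-s}\le1/(1-s)$. Consequently
$$\mathbb E[J(v)^s]=\frac{1+o(1)}{1+s}|v|^s\quad(v\to0),\qquad\mathbb E[J(v)^{-s}]\le\frac{e^{2s|v|}}{1-s}|v|^{-s}\quad(v\ne0).\tag{11}$$
Below, $\delta_n\in[-1/2,1/2)^3$ represents $X_n-X'_n$. Thus $|\delta_n|\le1$ is the distance between the copies.

(i) Since $K<e$, we can fix $s\in(0,1)$ with $K^s<1+s$. Let $a>0$ be small. When $|\delta_n|>a$, move the copies independently.

When $|\delta_n|\le a$, put $v:=K\delta_n$, and let $\xi^*$ be the point of the sphere nearest to $v+\xi_{n+1}$. The map $\xi_{n+1}\mapsto\xi^*$ is a diffeomorphism within $O(|v|)$ of the identity in $C^1$. So $\xi^*$ has density $1+O(|v|)$ with respect to the uniform law. By maximal coupling, choose a uniform $\xi'_{n+1}$ equal to $\xi^*$ with probability $1-O(|v|)$. On that event, $|\delta_{n+1}|\le J(v)$. By (11), if $a$ is small enough there is $q<1$ such that
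$$\mathbb E\big[|\delta_{n+1}|^s\mid\mathcal G_n\big]\le q\,|\delta_n|^s\qquad\text{whenever }|\delta_n|\le a .$$

Start with $|\delta_0|\le a$ and let $\tau$ be the first time at which $|\delta_n|>a$. Optional stopping gives $a^s\,\mathbb P(\tau<\infty)\le qa^s$. Moreover $\mathbb E[|\delta_n|^s\mathbb 1_{\tau>n}]\le q^na^s$, so $\delta_n\to0$ almost surely on $\{\tau=\infty\}$. By the minorization, independent copies come within distance $a$ almost surely. Each return leads to convergence with probability at least $1-q$, which proves (i).

(ii) Since $K>e$, we can fix $s\in(0,1)$, and then $a>0$, such that
$$q:=\frac{K^{-s}e^{2Ksa}}{1-s}<1,\qquad(K+1)a<\tfrac12 .$$
The sphere embeds in the torus, so the innovations $\xi_k,\xi'_k$ are determined by the paths. Write
$$\delta_k=K\delta_{k-1}+\xi_k-\xi'_k-p_k,\qquad p_k\in\mathbb Z^3,\quad|p_k|\le K+2 .$$
Call step $k$ *quiet* if $|\delta_{k-1}|\le a$ and $|\delta_k|\le a$. At a quiet step, $p_k=0$.

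Fix $n$, a set $I\subseteq\{1,\dots,n\}$, and deterministic vectors $\bar p_k\in\mathbb Z^3$ of norm at most $K+2$, with $\bar p_k=0$ outside $I$. Let $E_k$ be the event that, for all $i\le k$, we have $p_i=\bar p_i$ and step $i$ is quiet unless $i\in I$. Define
$$z_n:=0,\qquad z_{k-1}:=(z_k+\bar p_k)/K,\qquad y_k:=\delta_k-z_k .$$
Then $\sum_k|z_k|\le(K+2)|I|/(K-1)\le3|I|$.

On $E_k$ we have $y_k=Ky_{k-1}+\xi_k-\xi'_k$. Hence $|y_k|\ge J(Ky_{k-1})$, where $J$ is computed with $\xi_k$. Also on $E_k$,
$$|y_{k-1}|\le b_k:=a+\mathbb 1_I(k)+|z_{k-1}|.$$
By (1), $\xi_k$ is uniform given $\mathcal G_{k-1}$. So (11) yields
$$\mathbb E\big[|y_k|^{-s}\mathbb 1_{E_k}\big]\le\frac{K^{-s}e^{2Ksb_k}}{1-s}\,\mathbb E\big[|y_{k-1}|^{-s}\mathbb 1_{E_{k-1}}\big].$$
Since $\delta_0$ is uniform on a unit cube, $\mathbb E|y_0|^{-s}$ is bounded by an absolute constant $c_0$. Since $|y_n|\le1$, we get
$$\mathbb P(E_n)\le c_0\,q^ne^{8K|I|}.$$

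Let $0<\theta<1/2$ and $B:=(2K+5)^3e^{8K}$. Sum the last bound over all $I$ with $|I|\le\theta n$ and all choices of $(\bar p_k)$. The probability that at most $\theta n$ of the first $n$ steps are not quiet is then at most
$$c_0\,q^n\sum_{i\le\theta n}\binom niB^i\le c_0\big\{q\,(eB/\theta)^\theta\big\}^n .$$
This tends to $0$ if $\theta$ is small. Under a merging coupling, the expected proportion of non-quiet steps tends to $0$, so the same probability would tend to $1$. $\square$

**5.4. Proof of Proposition 7.** After two steps the state is
$$(W_2,\;U_1+H(W_2;W_1,t_1),\;U_2).$$
The variable $U_1$ is uniform and independent of $(W_1,t_1,W_2,U_2)$. Hence this state has law $\mu$.

Let $s:=1/16$. We first show that a non-zero complex polynomial $p$ of degree at most $8$, whose largest coefficient has modulus $|p|_\infty$, satisfies
$$\int_0^1|p(e^{2\pi iW})|^{-s}\,dW\le c_1|p|_\infty^{-s}\tag{12}$$
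for an absolute constant $c_1$. Write $p(z)=a\prod_j(\alpha_jz-\beta_j)$ with $\max(|\alpha_j|,|\beta_j|)=1$, so that $|p|_\infty\le2^8|a|$. On the unit circle, each factor has modulus $|e^{i\vartheta}-r|\ge|\sin\vartheta|$, for some $r\in[0,1]$ and a uniformly distributed angle $\vartheta$. Hölder's inequality and the integrability of $|\sin\vartheta|^{-1/2}$ give (12).

Now condition on $\mathcal G_n$. Let $\gamma\in[0,1)$ represent $u_n-u'_n$, and set
$$g(W):=\gamma+H(W;w_n,t_n)-H(W;w'_n,t'_n).$$
The function $H$ is $20\pi$-Lipschitz in $W$. Therefore, whatever the value of $W'_{n+1}$,
$$\|g(W_{n+1})\|\le\|t_{n+1}-t'_{n+1}\|+20\pi\|W_{n+1}-W'_{n+1}\|\le20\pi\,\delta_{n+1}.$$
Since $|g|\le9$, we have $\|g\|^{-s}\le\sum_{|j|\le9}|g-j|^{-s}$.

With $z=e^{2\pi iW}$, each $z^4(g-j)$ is a polynomial in $z$ of degree at most $8$. For $1\le k\le4$, its coefficient of $z^{4+k}$ has modulus
$$|\sin\pi(\varphi_k-\varphi'_k)|\ge2\|\varphi_k-\varphi'_k\|.$$
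The largest coefficient is thus always at least $\delta_n$, and at least $K\delta_n$ when $\delta_n\le1/(2K)$. By (1), $W_{n+1}$ is uniform given $\mathcal G_n$. So (12) gives an absolute constant $c_2$ such that
$$\mathbb E[\delta_{n+1}^{-s}\mid\mathcal G_n]\le c_2K^{-s}\delta_n^{-s}+c_2(2K)^s .$$
For any $K$ with $c_2K^{-s}\le1/2$, iteration yields the stated bound with $B:=2c_2(2K)^s$. Merging would force $\mathbb E[\delta_n^{-s}]\to\infty$. It is therefore impossible whenever $\mathbb E[\delta_0^{-s}]<\infty$. $\square$
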